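\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

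\begin{document}

\title[Exact conditions for importance sampling type correction]
{Necessary and sufficient conditions for importance sampling type
correction of MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Importance sampling (IS) type estimators correct the output of an
approximate Markov chain Monte Carlo (MCMC) algorithm with noisy, and
possibly signed, weights. Vihola, Helske and Franks gave sufficient
conditions for their strong consistency and asymptotic normality. We
give necessary and sufficient conditions, valid for every Harris
ergodic chain. The effect of the noise is captured by one function
$\kappa$, defined by a variational problem for the transition
probability. Provided that the average weight converges, the estimator
is strongly consistent if and only if $\kappa$ is integrable. The same
function determines almost sure rates and the central limit theorem
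under any normalisation, including cases with infinite variance. The
known first moment condition is necessary for all weightings exactly
when the chain has positive conductance. We also characterise the
root-$n$ central limit theorem for jump chain estimators, and confirm
the conjecture that it holds under the Maxwell--Woodroofe condition.
\end{abstract}

\maketitle

\section{Introduction}

In many Bayesian latent variable models, Markov chain Monte Carlo
(MCMC) is cheap for an approximation of the marginal posterior, and
expensive for the posterior itself. One may then run the cheap chain,
and remove its bias afterwards by random weights, computed in parallel.
Vihola, Helske and Franks \cite{vhf} developed a general theory of such
importance sampling (IS) type estimators. They proved strong
consistency when the corrections have a finite first moment in
stationarity \cite[Theorem 3]{vhf}. They proved a central limit theorem
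(CLT) when the second moment is finite and the chain satisfies the
Kipnis--Varadhan or the Maxwell--Woodroofe condition
\cite[Theorem 7]{vhf}. They expected the first moment condition to be
needed in general, and conjectured that their CLT for the jump chain
estimator holds without a square integrable solution of the Poisson
equation \cite[Remarks 2 and 16]{vhf}.

We turn both theorems into equivalences, assuming neither reversibility,
aperiodicity nor a rate of mixing. Moments cannot give the answer in
this generality: when large corrections arrive in long runs, they
partly cancel. We introduce a function $\kappa(t)$ which measures the
rate at which noise of size $t$ builds up along the chain. The estimator
is strongly consistent if and only if
$\int_1^\infty\kappa(t)\,\ud t<\infty$. If the noiseless estimator
satisfies the usual CLT and the noise is not degenerate, then the
estimator is asymptotically normal, at some rate, if and only if
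$t^2\kappa(t)$ is slowly varying. The rate is $\sqrt n$ exactly when
$t^2\kappa(t)$ is bounded. Our general CLT criterion makes no prior
assumption on the noiseless estimator.

\subsection{Related work}

Franks and Vihola \cite{franks-vihola} compared the asymptotic variance
of IS type estimators with those of pseudo-marginal and delayed
acceptance MCMC, for reversible chains. Jump chains of reversible
chains were analysed in \cite{doucet-et-al,deligiannidis-lee}; the
former uses a random change of time, as we do.

The numerator of an IS type estimator is a sum of chain-dependent
variables \cite{obrien}, and so an additive functional of an augmented
chain. For the $\sqrt n$-CLT of such functionals, the sufficient
conditions of \cite{kipnis-varadhan,maxwell-woodroofe} are complemented
by the results of Chen \cite{chen}, and by the recent theorem of Brown,
Rosenthal and Zhou \cite{brz}. The latter states that, for an
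irreducible aperiodic chain and an integrable function, the
$\sqrt n$-CLT holds if and only if the Poisson equation has a solution
with square integrable martingale differences. In the aperiodic case it
offers another route to our two $\sqrt n$ statements, Corollary
\ref{cor:root-n} and Theorem \ref{thm:jump}. It does not address strong
consistency or other normalisations, which are our main subject. Limit
theorems with infinite variance are available under quantitative mixing
assumptions; see for instance \cite{bradley,jko}.

For regenerative processes, exact criteria are known in terms of sums
over a cycle \cite{glynn-whitt-93,glynn-whitt-02}. We use cycles in the
proofs, but our criteria separate the noise from the chain, and express
the effect of the noise through the one-step transition probability. We
also rely on two classical ideas. Rare events of a recurrent chain occur
after an approximately exponential time \cite{keilson,cogburn}; we give
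a short proof which identifies the rate as $\kappa$. For independent
variables, Raikov's theorem links asymptotic normality to the stability
of the sum of squares \cite{gnedenko-kolmogorov}; our CLT extends this
link to the present setting.

\subsection{Outline}

Section \ref{sec:notation} describes the setting. The function $\kappa$
and the consistency criterion (Theorem \ref{thm:consistency}) are in
Section \ref{sec:consistency}, and the CLT criterion (Theorem
\ref{thm:clt}) is in Section \ref{sec:clt}. Section \ref{sec:moments}
identifies the chains for which moment conditions are exact. Jump chain
estimators are treated in Section \ref{sec:jump}, and Section
\ref{sec:discussion} discusses the scope of the results. The proofs are
in the appendices.

\section{Notation and preliminaries}
\label{sec:notation}

The state space $\T$ has a countably generated $\sigma$-algebra. A
Markov chain is \emph{Harris ergodic} with respect to $\pi_a$ if it is
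Harris recurrent with invariant probability $\pi_a$; it may be
periodic. We write $\|\cdot\|_p$ for the norm of $L^p(\pi_a)$,
$\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi_a)$, and
$\cE(h):=\langle h,h-Ph\rangle$ for the Dirichlet form of a transition
probability $P$. The notation $a(t)\asymp b(t)$ means that each side is
at most a constant times the other for all large $t$. A positive
function $L$ is slowly varying if $L(xt)/L(t)\to1$ as $t\to\infty$, for
all $x>0$.

We wish to estimate $\pi(f)$, where $\pi$ is a joint distribution of a
parameter $\theta\in\T$ and a latent variable. At each state $\Theta_k$
of the approximate chain, a weighted sample $(W_k^{(i)},X_k^{(i)})_i$ is
drawn, and the IS type estimator is
\[
 E_n(f):=\frac{\sum_{k=1}^n\xi_k(f)}{\sum_{k=1}^n\xi_k(\one)},
 \qquad \xi_k(f):=\sum_i W_k^{(i)}f(\Theta_k,X_k^{(i)}).
\]
The weights may be negative, as they are in debiasing schemes
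\cite{rhee-glynn}.

\begin{assumption}
\label{a:basic}
The chain and the corrections satisfy the following.
\begin{enumerate}
\item $(\Theta_k)_{k\ge1}$ has transition probability $P$, is Harris
ergodic with respect to $\pi_a$, and has an arbitrary initial
distribution.
\item Given the chain, the pairs $(\xi_k(f),\xi_k(\one))$ are
independent. The law of the $k$th pair is a fixed function of
$\Theta_k$, and has finite mean
$(\mu_f(\Theta_k),\mu_\one(\Theta_k))$.
\item $\mu_f,\mu_\one\in L^1(\pi_a)$, with $\pi_a(\mu_\one)=c_w>0$ and
$\pi_a(\mu_f)=c_w\pi(f)$.
\item $n^{-1}\sum_{k=1}^n\xi_k(\one)\to c_w$ almost surely.
\end{enumerate}
\end{assumption}

This is in force in Sections \ref{sec:consistency}--\ref{sec:moments}.
A proper weighting scheme \cite[Definition 2]{vhf} satisfies (i)--(iii)
and
\begin{equation}
 \E_{\pi_a}\big[|\xi_1(f)|+|\xi_1(\one)|\big]<\infty,
 \label{eq:first-moment}
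\end{equation}
where the subscript indicates that $\Theta_1\sim\pi_a$. We do not assume
\eqref{eq:first-moment}, and keep only its consequence (iv). This is
automatic for non-negative weights, and is characterised in general in
Remark \ref{rem:consistency}.

Let $Y_k:=\xi_k(f)-\pi(f)\xi_k(\one)$, and define
\[
 \mu(\theta):=\E[Y_k\mid\Theta_k=\theta],\quad
 \eps_k:=Y_k-\mu(\Theta_k),\quad
 v(\theta):=\E[\eps_k^2\mid\Theta_k=\theta]\in[0,\infty].
\]
We call $\eps_k$ the \emph{noise}. With $S_n:=\sum_{k=1}^nY_k$,
\begin{equation}
 c_wn\,[E_n(f)-\pi(f)]=(1+o(1))\,S_n\qquad\text{almost surely}.
 \label{eq:ratio}
\end{equation}
The sum $R_n:=\sum_{k=1}^n\mu(\Theta_k)$ plays the same role for the
noiseless estimator, in which each correction is replaced by its
conditional mean.

\section{Strong consistency and almost sure rates}
\label{sec:consistency}

Our criteria are stated in terms of the following quantity.

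\begin{definition}[Noise rate]
Let $\cH$ be the set of measurable $h:\T\to[0,2]$ with $\pi_a(h)=1$. For
measurable $q:\T\to[0,1]$, put
\[
 \kappa[q]:=\inf_{h\in\cH}\big\|h-(1-q)Ph\big\|_1 .
\]
The \emph{noise rate} at level $t>0$ is $\kappa(t):=\kappa[q_t]$, where
\[
 q_t(\theta):=\E\big[1-e^{-\eps_k^2/t^2}\bigm|\Theta_k=\theta\big].
\]
\end{definition}

If the chain is killed at $\theta$ with a small probability $q(\theta)$,
its lifetime is approximately exponential with rate $\kappa[q]$ (Lemma
\ref{lem:exp}). The noise rate is continuous, because
$|\kappa[q]-\kappa[q']|\le2\|q-q'\|_1$. The choice $h\equiv1$ gives
\begin{equation}
 \kappa(t)\le\kappa_0(t):=\pi_a(q_t)\xrightarrow{t\to\infty}0,
 \label{eq:trivial}
\end{equation}
and $\kappa=\kappa_0$ when the $\Theta_k$ are independent draws from
$\pi_a$.

\begin{theorem}
\label{thm:consistency}
The estimator $E_n(f)$ converges almost surely to $\pi(f)$ if and only
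if
\[
 \int_1^\infty\kappa(t)\,\ud t<\infty .
\]
More generally, let $1\le p<2$ and
$I_p:=\int_1^\infty t^{p-1}\kappa(t)\,\ud t$.
\begin{enumerate}
\item $n^{1-1/p}[E_n(f)-\pi(f)]\to0$ almost surely if and only if
$I_p<\infty$ and $n^{-1/p}R_n\to0$ almost surely.
\item If $I_p=\infty$, then
$\limsup_nn^{1-1/p}|E_n(f)-\pi(f)|=\infty$ almost surely.
\item $I_p<\infty$ if and only if $n^{-2/p}\sum_{k=1}^n\eps_k^2\to0$
almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:consistency}.

\begin{remark}
\label{rem:consistency}
For $0<p<2$ there is a constant $c_p\in(0,\infty)$ such that
\begin{equation}
 \int_0^\infty t^{p-1}\big(1-e^{-y^2/t^2}\big)\,\ud t=c_p|y|^p .
 \label{eq:mellin}
\end{equation}
Hence $I_p\le c_p\E_{\pi_a}|\eps_1|^p$ by \eqref{eq:trivial}, and
\cite[Theorem 3]{vhf} corresponds to the test function $h\equiv1$.

The proof of Theorem \ref{thm:consistency} concerns $S_n$, and uses
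Assumption \ref{a:basic} (iv) only through \eqref{eq:ratio}. Applied to
$\xi_k(\one)-c_w$ in place of $Y_k$, it shows that (iv) holds if and
only if the noise rate of the weights is integrable on $[1,\infty)$.
\end{remark}

For reversible chains, the order of $\kappa$ can be found from the
Dirichlet form.

\begin{proposition}
\label{prop:dirichlet}
Let $\kappa_*(t):=\inf_{h\in\cH}\{\cE(h)+\pi_a(q_th^2)\}$. Then
$\kappa_*\le10\kappa$. If $P$ is reversible, then
$\kappa_*(t)\asymp\kappa(t)$.
\end{proposition}

This is proved in Appendix \ref{app:killed}. We use it to find the exact
threshold for a random walk Metropolis algorithm with a heavy-tailed
target.

\begin{example}
\label{ex:rwm}
Let the latent variable $x$ be uniform on $\{0,1\}$ and independent of
$\theta\sim\pi_a$, and let $f(\theta,x)=x$. Given
$\sigma:\T\to[0,\infty)$ and independent fair signs $\chi_k$, give
$x=1$ and $x=0$ the weights $\frac12\pm\sigma(\Theta_k)\chi_k$. Then
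\begin{equation}
 \xi_k(\one)=1,\qquad \mu=0,\qquad \eps_k=\sigma(\Theta_k)\chi_k .
 \label{eq:signs}
\end{equation}
Take $\T=\N$, $\pi_a(\theta)\propto\theta^{-1-\beta}$ and
$\sigma(\theta)=\theta^\gamma$, where $2\gamma>\beta>0$. Let $P$ be the
Metropolis kernel with steps $\pm1$, so that
$\cE(h)=\frac12\sum_\theta\pi_a(\theta+1)[h(\theta+1)-h(\theta)]^2$.

Put $r=\lceil t^{1/(\gamma+1)}\rceil$. A function in $\cH$ which is
constant on $[1,r]$, linear on $[r,2r]$ and zero afterwards gives
$\kappa_*(t)=O(r^{-2-\beta}+t^{-2}r^{2\gamma-\beta})=O(r^{-2-\beta})$.
Conversely, each $h\in\cH$ is at least $1/2$ somewhere in a fixed finite
set. If $h\ge1/4$ on $[r,2r]$, then $\pi_a(q_th^2)\ge cr^{-2-\beta}$.
Otherwise $h$ varies by at least $1/4$ on $[1,2r]$, and Cauchy--Schwarz
gives $\cE(h)\ge c/\sum_{\theta\le2r}\theta^{1+\beta}$. Therefore
\[
 \kappa(t)\asymp t^{-(\beta+2)/(\gamma+1)} .
\]
The estimator is strongly consistent if and only if $\gamma<\beta+1$,
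whereas \eqref{eq:first-moment} requires $\gamma<\beta$.
\end{example}

\section{Central limit theorems}
\label{sec:clt}

We next determine when, for a given positive sequence $b_n\to\infty$,
\begin{equation}
 \frac{c_wn}{b_n}\,[E_n(f)-\pi(f)]\to N(0,1)\qquad\text{in distribution}.
 \label{eq:clt}
\end{equation}
The results of this section are proved in Appendix \ref{app:clt}.

\begin{theorem}
\label{thm:clt}
Let $s_n^2:=n\kappa(b_n)$, and let $Z\sim N(0,1)$ be independent of the
chain. Then \eqref{eq:clt} holds if and only if
\begin{enumerate}
\item $b_{2n}/b_n\to\sqrt2$,
\item $n\kappa(xb_n)-x^{-2}s_n^2\to0$ for every $x>0$, and
\item $R_n/b_n+s_nZ\to N(0,1)$ in distribution.
\end{enumerate}
In that case, $b_n^{-2}\sum_{k=1}^n\eps_k^2-s_n^2\to0$ in probability.
\end{theorem}

The law of the noise enters these conditions only through $\kappa$. In
particular, no symmetry and no condition on truncated means is needed.
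We always have $t^2\kappa(t)\to\pi_a(v)\in[0,\infty]$ (Lemma
\ref{lem:rate}), which leads to the following form of the usual CLT.

\begin{corollary}
\label{cor:root-n}
The sequence $\sqrt n[E_n(f)-\pi(f)]$ converges in distribution to
$N(0,\sigma_f^2)$ for some $\sigma_f^2\in[0,\infty)$ if and only if
$\pi_a(v)<\infty$ and
\begin{equation}
 R_n/\sqrt n\to N(0,\sigma_a^2)\quad\text{in distribution, for some }
 \sigma_a^2\in[0,\infty).
 \label{eq:marginal-clt}
\end{equation}
Then $\sigma_f^2=[\sigma_a^2+\pi_a(v)]/c_w^2$.
\end{corollary}

\begin{remark}
If $\mu\in L^2(\pi_a)$, then \eqref{eq:marginal-clt} holds when $P$ is
reversible and $\mu$ has finite asymptotic variance
\cite{kipnis-varadhan}, and also under the Maxwell--Woodroofe condition
\cite{maxwell-woodroofe}
\begin{equation}
 \sum_{n\ge1}n^{-3/2}\Big\|\sum_{k=0}^{n-1}P^k\mu\Big\|_2<\infty .
 \label{eq:mw}
\end{equation}
These two cases give \cite[Theorem 7]{vhf}. For aperiodic chains on
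Polish spaces, \cite[Theorem 2.1]{brz} gives an exact analytic form of
\eqref{eq:marginal-clt}.
\end{remark}

When $\pi_a(v)=\infty$, a Gaussian limit may persist at a slower rate.
The rate need not be known in order to compute confidence intervals,
because it is estimated by the statistic of \cite[Theorem 10]{vhf},
\[
 \hat v_n:=\frac{\sum_{k=1}^n[\xi_k(f)-\xi_k(\one)E_n(f)]^2}
 {[\sum_{k=1}^n\xi_k(\one)]^2}.
\]

\begin{corollary}
\label{cor:infinite}
Suppose that $\pi_a(v)=\infty$ and that $R_n/\sqrt n$ is tight. Then
\eqref{eq:clt} holds for some $b_n\to\infty$ if and only if
$t^2\kappa(t)$ is slowly varying. In that case it holds for every
$b_n\to\infty$ with $n\kappa(b_n)\to1$, and if $\mu\in L^2(\pi_a)$, then
\[
 \hat v_n^{-1/2}\,[E_n(f)-\pi(f)]\to N(0,1)\qquad\text{in distribution}.
\]
\end{corollary}

\section{Reduction to moment conditions}
\label{sec:moments}

Let $\varphi(A):=\int_A\pi_a(\ud\theta)P(\theta,A^c)$, and define the
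conductance
\[
 \Phi:=\inf\big\{\varphi(A)/\pi_a(A):0<\pi_a(A)\le1/2\big\}.
\]
For reversible chains, $\Phi>0$ is equivalent to a right spectral gap
\cite{lawler-sokal}. The next result, which does not assume
reversibility, determines the chains for which the expectation stated
in \cite[Remark 2]{vhf} is correct. See Appendix \ref{app:moments} for
the proof.

\begin{theorem}
\label{thm:moments}
The following alternatives hold.
\begin{enumerate}
\item If $\Phi>0$, then $\kappa(t)\asymp\kappa_0(t)$. Consequently,
$I_p<\infty$ if and only if $\E_{\pi_a}|\eps_1|^p<\infty$, and $E_n(f)$
is strongly consistent if and only if \eqref{eq:first-moment} holds. If
also $\pi_a(v)>0$, then $t^2\kappa(t)$ is slowly varying if and only if
$L(t):=\E_{\pi_a}[\eps_1^2\ind{|\eps_1|\le t}]$ is, and then
$t^2\kappa(t)\sim L(t)$.
\item If $\Phi=0$, then there is a weighting of the form
\eqref{eq:signs} for which $E_n(f)$ is strongly consistent and
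\eqref{eq:first-moment} fails.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\pi=\pi_a$ be uniform on $(0,1)$, $f(\theta)=\theta$ and $\Phi>0$.
Let the weight at $\theta$ be $1/\theta$ with probability $\theta$ and
zero otherwise, as in accept-reject estimates of a likelihood. Then
$\mu(\theta)=\theta-1/2$ and $L(t)\sim\frac14\log t$. By the Poincar\'e
inequality \eqref{eq:poincare} below, $I-P$ is invertible on the centred
functions in $L^2(\pi_a)$, so \eqref{eq:mw} holds. Theorem
\ref{thm:moments} and Corollary \ref{cor:infinite} give
\[
 \sqrt{8n/\log n}\;[E_n(f)-1/2]\to N(0,1),
\]
and Gaussian confidence intervals based on $\hat v_n$ have
asymptotically correct coverage.
\end{example}

\section{Jump chain estimators}
\label{sec:jump}

Suppose that $\alpha(\theta):=P(\theta,\T\setminus\{\theta\})>0$ for all
$\theta$, and let $\bar\alpha:=\pi_a(\alpha)$. Let
$(\tilde\Theta_k)$ be the chain with consecutive repetitions removed,
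and let $N_k$ be the time spent at $\tilde\Theta_k$. One correction is
now drawn for each $\tilde\Theta_k$, and the estimator is
\[
 \tilde E_n(f):=\frac{\sum_{k=1}^nN_k\xi_k(f)}{\sum_{k=1}^nN_k\xi_k(\one)} .
\]

\begin{assumption}
\label{a:jump}
Assumption \ref{a:basic} (i) and (iii) hold. Given the chain, the pairs
$(\xi_k(f),\xi_k(\one))$ are independent. The law of the $k$th pair is a
fixed function of $(\tilde\Theta_k,N_k)$, and has mean
$(\mu_f(\tilde\Theta_k),\mu_\one(\tilde\Theta_k))$. Finally,
$n^{-1}\sum_{k=1}^nN_k\xi_k(\one)\to c_w/\bar\alpha$ almost surely.
\end{assumption}

This follows from \cite[Assumption 3]{vhf}. The chain
$(\tilde\Theta_k,N_k)$ is Harris ergodic. Under its invariant
probability, $\tilde\Theta_k$ has law $\alpha\pi_a/\bar\alpha$ and $N_k$
is conditionally geometric with parameter $\alpha(\tilde\Theta_k)$
\cite[Lemma 21 and Proposition 24]{vhf}. So Assumption \ref{a:basic}
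holds for this chain and the corrections $N_k\xi_k$, and all the results
above apply to $\tilde E_n(f)$. For the $\sqrt n$-CLT, the criterion can
be stated in terms of the original chain.

\begin{theorem}
\label{thm:jump}
Let Assumption \ref{a:jump} hold, and put
\[
 \tilde v(\theta):=\E\big[N_k^2\,\Var(Y_k\mid\tilde\Theta_k,N_k)
 \bigm|\tilde\Theta_k=\theta\big].
\]
Then $\sqrt n[\tilde E_n(f)-\pi(f)]$ converges in distribution to
$N(0,\tilde\sigma_f^2)$ for some $\tilde\sigma_f^2\in[0,\infty)$ if and
only if $\pi_a(\alpha\tilde v)<\infty$ and \eqref{eq:marginal-clt}
holds. In that case,
\[
 \tilde\sigma_f^2=\bar\alpha\,[\sigma_a^2+\pi_a(\alpha\tilde v)]/c_w^2 .
\]
\end{theorem}

The proof is in Appendix \ref{app:jump}. In particular, the Poisson
equation in \cite[Theorem 15]{vhf} may be replaced by \eqref{eq:mw}, as
conjectured in \cite[Remark 16]{vhf}.

\section{Discussion}
\label{sec:discussion}

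For the $\sqrt n$-CLT, the second moment condition on the noise cannot
be weakened for any chain. For consistency and for slower rates, the
noise and the dynamics interact, and $\kappa$ describes this
interaction. Any choice of test functions bounds $\kappa$ from above,
and so gives a sufficient condition for consistency. An approximate
pseudo-marginal chain is covered by including its auxiliary variable in
$\theta$. Such chains can have rejection probabilities arbitrarily close
to one \cite{andrieu-roberts}, and so zero conductance.

The conditions on $R_n$ in Theorems \ref{thm:consistency} and
\ref{thm:clt} concern ordinary MCMC averages, and we have not analysed
them further. We have not treated non-Gaussian limits, or ratios whose
denominator violates Assumption \ref{a:basic} (iv). The proofs use
Harris recurrence, and do not cover MCMC with continuing adaptation.

\appendix

\section{Properties of Harris chains and killed chains}
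\label{app:killed}

We use two standard facts about Harris ergodic chains.

First, if $d$ is the period, then $d^{-1}\sum_{i<d}\lambda P^{n+i}$
converges to $\pi_a$ in total variation for every initial law $\lambda$
\cite[Theorem 13.3.4]{meyn-tweedie}. In particular,
\begin{equation}
 \limsup_n\E\,\omega(\Theta_n)\le d\,\pi_a(\omega)
 \qquad\text{for measurable }\omega:\T\to[0,1],
 \label{eq:domination}
\end{equation}
and $z(\Theta_n)$ is tight for every finite measurable $z$. The same
applies to $(\Theta_k,Y_k)$, which is Harris ergodic
\cite[Lemma 21]{vhf}.

Second, on an extended probability space there are finite times
$\tau_0<\tau_1<\cdots$ such that the \emph{cycles}
$(\Theta_k:\tau_{j-1}\le k<\tau_j)$, $j\ge1$, form a stationary
one-dependent sequence. Its law does not depend on the initial
distribution, and the mean cycle length $\ell$ is finite
\cite[Section VII.3]{asmussen}. Let $\cG$ be generated by the chain and
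these times, and draw the $Y_k$ independently given $\cG$. With the
$Y_k$ attached, the even cycles are i.i.d., and so are the odd ones.
Since $\tau_j/j\to\ell$ almost surely,
\begin{equation}
 \P(\tau_{2k_n}\le n)\to1,\qquad k_n:=\lfloor n/(4\ell)\rfloor .
 \label{eq:many-cycles}
\end{equation}
We write $V^2$ for the sum of $\eps_k^2$ over the first cycle.

\begin{lemma}
\label{lem:harris}
The following hold.
\begin{enumerate}
\item If $g_j$ are uniformly bounded and $\|g_j-Pg_j\|_1\to0$, then
$\|g_j-\pi_a(g_j)\|_1\to0$.
\item If $z$ is finite and measurable and $b_n\to\infty$, then the
characteristic functions of $b_n^{-1}\sum_{k=1}^nz(\Theta_k,Y_k)$ under
any two initial laws differ by $o(1)$ at each point.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_m:=m^{-1}\sum_{i<m}P^i$. Then $\|g-A_mg\|_1\le m\|g-Pg\|_1$, and
$\sup_{|g|\le1}\|A_mg-\pi_a(g)\|_1\to0$ as $m\to\infty$, by the first
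fact and dominated convergence. This gives (i).

In (ii), a shift of time by $i$ steps changes the sum by at most $2i$
tight terms. So an initial law $\lambda$ may be replaced by
$\lambda P^i$, and hence by $\lambda A_m$, with error $o(1)$. Finally,
$\lambda A_m\to\pi_a$ in total variation.
\end{proof}

For the rest of this appendix the chain is stationary. Given
$q:\T\to[0,1]$, let $Kg:=(1-q)Pg$, which is a positive contraction of
$L^1(\pi_a)$, and let
\[
 u_n:=K^n\one,\qquad
 F(n):=\pi_a(u_n)=\E\prod_{k=1}^n\big(1-q(\Theta_k)\big).
\]
For $h\in\cH$, put $D(h):=\|h-Kh\|_1$. Integrating
$h-Kh=(h-Ph)+qPh$ gives the first of the following bounds, and the
others follow in turn, using $0\le h\le2$:
\begin{equation}
\begin{gathered}
 \pi_a(qPh)\le D(h),\qquad \|h-Ph\|_1\le2D(h),\\
 \cE(h)\le4D(h),\qquad \pi_a(qh^2)\le6D(h).
\end{gathered}
\label{eq:basic}
\end{equation}
If $\pi_a(q)>0$, then $F(n)\to0$ by the ergodic theorem. Because
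$1-nD(h)\le\pi_a(K^nh)\le2F(n)$, we then have $\kappa[q]>0$.

\begin{lemma}
\label{lem:exp}
As $\pi_a(q)\to0$, we have $\sup_{n\ge0}|F(n)-e^{-n\kappa[q]}|\to0$.
\end{lemma}

\begin{proof}
The case $\pi_a(q)=0$ is trivial, so consider a sequence with
$0<\pi_a(q)\to0$. The functions $u_n$ decrease in $n$, and
\[
 \|u_n-u_{n+1}\|_1=F(n)-F(n+1)=\pi_a(qPu_n)\le\pi_a(q).
\]
Thus $\|u_n-Pu_n\|_1\le2\pi_a(q)$, and Lemma \ref{lem:harris} (i) gives
$\sup_n\|u_n-F(n)\|_1\to0$. Since $F(n+l)=\pi_a(K^lu_n)$,
\[
 \sup_{n,l}|F(n+l)-F(n)F(l)|\to0 .
\]
Let $m:=\min\{n:F(n)\le e^{-1}\}$. The steps of $F$ vanish uniformly, so
$m\to\infty$ and $F(m)\to e^{-1}$. The last display now gives
$F(\lfloor xm\rfloor)\to e^{-x}$ for rational $x\ge0$. By monotonicity,
this holds uniformly in $x\ge0$. It remains to show that
$m\kappa[q]\to1$.

The function $g:=m^{-1}\sum_{n<m}u_n$ satisfies $0\le g\le1$,
$\pi_a(g)\to1-e^{-1}>1/2$ and $m\|g-Kg\|_1=1-F(m)\to1-e^{-1}$. So
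$g/\pi_a(g)$ is eventually in $\cH$, and $\limsup m\kappa[q]\le1$.

For the other direction, take $h\in\cH$ with $D(h)\le\kappa[q]+m^{-2}$.
By \eqref{eq:basic} and Lemma \ref{lem:harris} (i), $\|h-\one\|_1\to0$.
Therefore $1-F(n)\le nD(h)+o(1)$, uniformly in $n$. The choice
$n=\lfloor xm\rfloor$ gives $\liminf m\kappa[q]\ge(1-e^{-x})/x$, and we
let $x\to0$.
\end{proof}

For $q=q_t$, the lemma and conditional independence give
\begin{equation}
 \sup_{n\ge0}\Big|\E\exp\Big(-t^{-2}\sum_{k=1}^n\eps_k^2\Big)
 -e^{-n\kappa(t)}\Big|\xrightarrow{t\to\infty}0 .
 \label{eq:laplace}
\end{equation}

\begin{lemma}
\label{lem:rate}
The noise rate has the following properties.
\begin{enumerate}
\item $t^2\kappa(t)\to\pi_a(v)$ as $t\to\infty$.
\item $\kappa(t)\asymp w(t):=\E[1-e^{-V^2/t^2}]$.
\item Let $n,t\to\infty$ along a sequence on which $s^2:=n\kappa(t)$ is
bounded and $n\kappa(xt)-x^{-2}s^2\to0$ for every $x>0$. Then, in
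probability,
\[
 t^{-2}\sum_{k=1}^n\eps_k^2-s^2\to0\qquad\text{and}\qquad
 t^{-1}\max_{k\le n}|\eps_k|\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $n=\lfloor t^2\rfloor$ in \eqref{eq:laplace} and apply the
ergodic theorem to $\eps_k^2$.

In (ii), both sides vanish if $\pi_a(v)=0$. Otherwise take $q=q_t$ and
$n=\lceil1/\kappa(t)\rceil$, so that $F(n)\to e^{-1}$. The first $n$
indices lie before $\tau_0$ or in the first $n$ cycles, and
$t^{-2}\sum_{k<\tau_0}\eps_k^2\to0$. Hence $1-F(n)\le nw(t)+o(1)$.
Keeping only the even cycles and using \eqref{eq:many-cycles}, we also
have $F(n)\le(1-w(t))^{k_n}+o(1)$. So $nw(t)$ is bounded away from zero
and infinity.

For (iii), fix $y\in(0,1]$. By \eqref{eq:laplace} at level
$t/\sqrt\lambda$,
\[
 \E\exp\Big(-\lambda t^{-2}\sum_{k\le yn}\eps_k^2\Big)
 -e^{-\lambda ys^2}\to0\qquad\text{for every }\lambda>0 .
\]
As $s^2$ is bounded, $t^{-2}\sum_{k\le yn}\eps_k^2-ys^2\to0$ in
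probability. Using this for $y=1/l,2/l,\ldots,1$ shows that
$t^{-2}\max_{k\le n}\eps_k^2\le s^2/l+o_\P(1)$, for every $l\in\N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dirichlet}]
The first claim follows from \eqref{eq:basic}. Suppose that $P$ is
reversible and $\pi_a(v)>0$, the degenerate case being trivial. Let
$q=q_t$ and $r=1-q$. The operator $H:=\sqrt rP\sqrt r$ is a self-adjoint
contraction which preserves positivity. For $h\in\cH$, put $g=\sqrt rh$
and $D_*=\cE(h)+\pi_a(qh^2)$. Then $\|g\|_2^2\ge1-D_*$, and
\[
 \langle g,g-Hg\rangle=\cE(h-qh)+\pi_a(rqh^2)
 \le2\cE(h)+5\pi_a(qh^2)\le5D_* .
\]
Since $x^j\ge1-j(1-x)$ on $[-1,1]$, the spectral theorem gives
\[
 F(n)=\langle\sqrt r,H^{n-1}\sqrt r\rangle
 \ge\tfrac14\langle g,H^{n-1}g\rangle\ge\tfrac14(1-5nD_*).
\]
For $n=\lceil3/\kappa(t)\rceil$ and large $t$, Lemma \ref{lem:exp} gives
$F(n)\le1/8$. Thus $\kappa_*(t)\ge1/(10n)\ge\kappa(t)/40$.
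\end{proof}

\section{Proofs about consistency}
\label{app:consistency}

For a sequence $z_k=z(\Theta_k,Y_k)$, let $B_j(z)$ be its sum over cycle
$j$, and let $M_j(z)$ be the largest absolute value of its partial sums
within that cycle. The following lemma is the usual regenerative
argument; compare \cite{glynn-whitt-93}.

\begin{lemma}
\label{lem:cycle}
Let $0<p<2$. If $\E M_1(z)^p<\infty$, and if $\E B_1(z)=0$ in case
$p\ge1$, then $n^{-1/p}\sum_{k\le n}z_k\to0$ almost surely. If
$\E M_1(z)^p=\infty$, then
$\limsup_nn^{-1/p}|\sum_{k\le n}z_k|=\infty$ almost surely.
\end{lemma}

\begin{proof}
In the first case, the Marcinkiewicz--Zygmund strong law
\cite{chow-teicher} for the even and the odd cycles gives
$\sum_{i\le j}B_i(z)=o(j^{1/p})$, and the Borel--Cantelli lemma gives
$M_j(z)=o(j^{1/p})$. In the second case, independence of the even cycles
gives $\limsup_jj^{-1/p}M_j(z)=\infty$, while
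$M_j(z)\le2\max_{n<\tau_j}|\sum_{k\le n}z_k|$. Both claims follow
because $\tau_j/j\to\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
By Lemma \ref{lem:rate} (ii) and \eqref{eq:mellin}, $I_p<\infty$ if and
only if $\E V^p<\infty$. Lemma \ref{lem:cycle}, for $z_k=\eps_k^2$ and
the exponent $p/2$, proves (iii).

Given $\cG$, the $\eps_k$ are independent and centred. The
Burkholder--Davis--Gundy inequalities \cite{chow-teicher}, applied
conditionally, give
\[
 C_p^{-1}\,\E V^p\le\E M_1(\eps)^p\le C_p\,\E V^p,\qquad 1\le p<2 .
\]
If $I_p<\infty$, then $B_1(\eps)$ is integrable with mean zero, and
Lemma \ref{lem:cycle} gives $n^{-1/p}(S_n-R_n)\to0$ almost surely.

By Jensen's inequality, $M_1(\mu)\le\E[M_1(Y)\mid\cG]$, and hence
$\E M_1(\eps)^p\le2^p\,\E M_1(Y)^p$. So if $I_p=\infty$, then
$\E M_1(Y)^p=\infty$, and $\limsup_nn^{-1/p}|S_n|=\infty$ almost surely.
With \eqref{eq:ratio}, these two conclusions prove (i) and (ii). The
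first statement of the theorem is the case $p=1$, because
$R_n/n\to\pi_a(\mu)=0$.
\end{proof}

\section{Proofs about central limit theorems}
\label{app:clt}

By \eqref{eq:ratio}, the convergence \eqref{eq:clt} is equivalent to
$S_n/b_n\to N(0,1)$. By Lemma \ref{lem:harris} (ii), we may take the
chain to be stationary when studying $S_n$, $R_n$ and
$U_n:=b_n^{-2}\sum_{k\le n}\eps_k^2$. Let $(Y_k')$ be a conditionally
independent copy of $(Y_k)$ given $\cG$, with partial sums $S_n'$, and
let $\zeta_k:=|Y_k-Y_k'|$.

The first lemma provides a Lindeberg condition for first moments, which
will control the truncated means.

\begin{lemma}
\label{lem:lindeberg}
Suppose that $b_n\to\infty$, $\limsup b_{2n}/b_n<2$ and
$b_n^{-1}\max_{k\le n}\zeta_k\to0$ in probability. Then, for every
$\eta>0$,
\begin{equation}
 \Lambda_n(\eta):=\frac1{b_n}\sum_{k=1}^n
 \E\big[|\eps_k|\ind{|\eps_k|>\eta b_n}\bigm|\cG\big]\to0
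 \quad\text{in probability}.
 \label{eq:lindeberg}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\eta b_n$, and let $\zeta^*$ be the maximum of $\zeta_k$ over the
first cycle. By \eqref{eq:many-cycles} and independence of the even
cycles, $\P(\zeta^*\le a)^{k_n}\to1$. Therefore
$\delta_n:=\sup_{m\ge n}m\,\P(\zeta^*>\eta b_m)\to0$. Choose $\rho<2$
such that $b_{2n}\le\rho b_n$ for large $n$. The intervals
$[\eta b_{2^in},\eta b_{2^{i+1}n})$, $i\ge0$, cover $[a,\infty)$, so
\begin{equation}
\begin{split}
 \E[\zeta^*\ind{\zeta^*>a}]
 &=a\,\P(\zeta^*>a)+\int_a^\infty\P(\zeta^*>t)\,\ud t\\
 &\le\frac{a\delta_n}{n}\Big(1+\sum_{i\ge0}\rho^{i+1}2^{-i}\Big)=o(a/n).
\end{split}
\label{eq:tail-mean}
\end{equation}

Let $G_j$ be the sum of $\E[\zeta_k\ind{\zeta_k>a}\mid\cG]$ over cycle
$j$, and let $Q(t)$ be the sum of $\P(\zeta_k>t\mid\cG)$ over the first
cycle. Then $G_1=aQ(a)+\int_a^\infty Q(t)\,\ud t$, and
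\[
 \P(\zeta^*>t\mid\cG)\ge1-e^{-Q(t)}\ge\tfrac12\min\{Q(t),1\}.
\]
Considering separately the cases $Q(a)\le1$ and $Q(a)>1$, we find
\[
 \min\{G_1,a\}\le2\,\E[\zeta^*\ind{\zeta^*>a}\mid\cG].
\]
By \eqref{eq:tail-mean}, $\sum_{j\le n}\min\{G_j/a,1\}\to0$ in mean, and
so $\sum_{j\le n}G_j/a\to0$ in probability. The indices before $\tau_0$
contribute at most the finite variable
$\sum_{k<\tau_0}\E[\zeta_k\mid\cG]$. Consequently,
$\sum_{k\le n}\E[\zeta_k\ind{\zeta_k>a}\mid\cG]=o_\P(b_n)$. Finally,
Jensen's inequality gives
\[
 \E[|\eps_k|\ind{|\eps_k|>2a}\mid\cG]
 \le2\,\E[(|\eps_k|-a)^+\mid\cG]
 \le2\,\E[(\zeta_k-a)^+\mid\cG].
\]
This proves \eqref{eq:lindeberg} with $2\eta$ in place of $\eta$.
\end{proof}

\begin{lemma}
\label{lem:conditional}
Suppose that \eqref{eq:lindeberg} holds for every $\eta>0$, and let
$\Gamma_n:=b_n^{-2}\sum_{k\le n}\E[\eps_k^2\ind{|\eps_k|\le b_n}\mid\cG]$.
For every real $x$, both
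\[
 \E[e^{ix(S_n-R_n)/b_n}\mid\cG]\qquad\text{and}\qquad
 \E[e^{-x^2U_n/2}\mid\cG]
\]
equal $e^{-x^2\Gamma_n/2}+o_\P(1)$.
\end{lemma}

\begin{proof}
Fix $x\ne0$ and $\eta\in(0,1)$. Let $\gamma_k$ and $\lambda_k$ be the
$k$th terms of $\Gamma_n$ and $\Lambda_n(\eta)$, and put
$X_k=\eps_k/b_n$. Let $z_k$ be either $\E[e^{ixX_k}\mid\cG]$ or
$\E[e^{-x^2X_k^2/2}\mid\cG]$. Use $\E[X_k\mid\cG]=0$, a Taylor expansion
on $\{|X_k|\le\eta\}$, and a Lipschitz bound on its complement, to get
\[
 |z_k-1+x^2\gamma_k/2|\le C(\eta\gamma_k+\lambda_k),
\]
where $C$ depends only on $x$. Also
$\gamma_k\le\min\{1,\eta^2+\lambda_k\}$, so
$\gamma_k^2\le\eta\gamma_k+\lambda_k$. After enlarging $C$, we may
therefore write $z_k=e^{-x^2\gamma_k/2}(1+d_k)$ with
$|d_k|\le C(\eta\gamma_k+\lambda_k)$. Hence
\[
 \Big|\prod_{k=1}^nz_k-e^{-x^2\Gamma_n/2}\Big|
 \le\sup_{y\ge0}e^{-x^2y/2}\big(e^{C\eta y+C\Lambda_n(\eta)}-1\big).
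\]
The right side is arbitrarily small when $\eta$ and $\Lambda_n(\eta)$
are small enough.
\end{proof}

Under \eqref{eq:lindeberg}, this lemma and \eqref{eq:laplace} give, for
real $x$ and $\lambda>0$,
\begin{align}
 \E e^{ixS_n/b_n}&=\E\big[e^{ixR_n/b_n}e^{-x^2\Gamma_n/2}\big]+o(1),
 \label{eq:cf}\\
 \E e^{-\lambda\Gamma_n}&=\E e^{-\lambda U_n}+o(1)
 =e^{-n\kappa(b_n/\sqrt\lambda)}+o(1).
 \label{eq:gamma}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{Sufficiency.} Condition (iii) implies $\limsup s_n^2\le1$, by
characteristic functions. By (ii) and Lemma \ref{lem:rate} (iii),
$U_n-s_n^2\to0$ and $b_n^{-1}\max_{k\le n}\zeta_k\to0$ in probability.
By (i), Lemma \ref{lem:lindeberg} applies. Now \eqref{eq:gamma} and (ii)
give $\Gamma_n-s_n^2\to0$ in probability, and \eqref{eq:cf} and (iii)
give $S_n/b_n\to N(0,1)$.

\emph{Necessity.} Suppose that $S_n/b_n\to N(0,1)$. Fix $l\in\N$, and
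write $n'=\lceil n/l\rceil$.

\emph{Step 1: the normalisation.} Let
$\psi_n(\theta):=\E[e^{ixS_n/b_n}\mid\Theta_1=\theta]$. Then
\[
 \|\psi_n-P\psi_n\|_1\le\E\big|e^{ix(Y_{n+1}-Y_1)/b_n}-1\big|\to0,
\]
so $\psi_n\to e^{-x^2/2}$ in $L^1(\pi_a)$ by Lemma \ref{lem:harris} (i).
The Markov property, applied to $l$ blocks of length $n$, gives
$S_{ln}/b_n\to N(0,l)$. As $S_n-S_{ln'}$ is tight, we get
$S_n/b_{n'}\to N(0,l)$. Thus $b_n/b_{n'}\to\sqrt l$, which includes (i).

\emph{Step 2: the Lindeberg condition.} For independent symmetric $X_k$,
L\'evy's inequality states that
$\P(\max_k|X_k|>a)\le2\,\P(|\sum_kX_k|>a)$
\cite[Proposition 2.3]{ledoux-talagrand}. Apply it given $\cG$ to
$Y_k-Y_k'$, in each of $l$ blocks of length $n'$. This gives
\[
 \P\Big(\max_{k\le n}\zeta_k>\eta b_n\Big)
 \le4l\,\P(|S_{n'}|>\eta b_n/2)\to4l\,\P(|Z|>\eta\sqrt l/2).
\]
The limit vanishes as $l\to\infty$. So Lemma \ref{lem:lindeberg}
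applies, and \eqref{eq:cf} and \eqref{eq:gamma} hold.

\emph{Step 3: limit points of $\Gamma_n$.} By \eqref{eq:cf},
$\liminf\E e^{-x^2\Gamma_n/2}\ge e^{-x^2/2}$ for all $x$, so
$(\Gamma_n)$ is tight. Let $\Gamma_n\to\Gamma$ in distribution along a
subsequence. By Lemma \ref{lem:conditional}, $(S_n-S_n')/b_n$ then
converges to $\sqrt{2\Gamma}Z$, with $Z$ independent of $\Gamma$. This
limit is distributed as a difference of two standard Gaussian variables.
Its fourth moment is therefore at most $16\,\E Z^4$, which gives
$\E\Gamma^2\le4$.

Pass to a further subsequence on which $\Gamma_{n'}\to\Gamma'$ in
distribution. Then also $\E\Gamma'^2\le4$, and $U_{n'}\to\Gamma'$ by
\eqref{eq:gamma}. By \eqref{eq:gamma}, \eqref{eq:laplace} and Step 1,
\[
 \E e^{-\lambda\Gamma}
 =\lim\big(e^{-n'\kappa(b_n/\sqrt\lambda)}\big)^l
 =\lim\big(\E e^{-\lambda(b_{n'}/b_n)^2U_{n'}}\big)^l
 =\big(\E e^{-\lambda\Gamma'/l}\big)^l .
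\]
So $\Gamma$ is distributed as the average of $l$ independent copies of
$\Gamma'$, and $\Var(\Gamma)\le4/l$. Since $l$ is arbitrary, $\Gamma$ is
a constant.

Along the subsequence, \eqref{eq:gamma} now gives
$n\kappa(b_n/\sqrt\lambda)\to\lambda\Gamma$ for all $\lambda>0$, and in
particular $s_n^2\to\Gamma$. Every subsequence contains one of this
kind. Hence (ii) holds and $\Gamma_n-s_n^2\to0$ in probability, and
\eqref{eq:cf} gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:root-n}]
Fix $a\ge0$. Add independent $N(0,1)$ variables to the $Y_k$, which
leaves $\mu$ unchanged and replaces $v$ by $v+1$. Then
$S_n/\sqrt n\to N(0,a)$ if and only if the modified sum, divided by
$b_n=\sqrt{(a+1)n}$, converges to $N(0,1)$. Apply Theorem \ref{thm:clt}
to the modified sum. By Lemma \ref{lem:rate} (i),
$s_n^2\to(\pi_a(v)+1)/(a+1)$, so condition (iii) forces
$\pi_a(v)<\infty$. When $\pi_a(v)<\infty$, conditions (i) and (ii) hold,
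and (iii) says that $\E e^{ixR_n/\sqrt n}\to e^{-x^2(a-\pi_a(v))/2}$ for
all $x$. This is \eqref{eq:marginal-clt} with $\sigma_a^2=a-\pi_a(v)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:infinite}]
Here $t^2\kappa(t)\to\infty$. So whenever $b_n\to\infty$ and
$n\kappa(b_n)$ is bounded, we have $n/b_n^2\to0$, and $R_n/b_n\to0$ in
probability.

If \eqref{eq:clt} holds, then Theorem \ref{thm:clt} gives $s_n\to1$ and
$U_n\to1$ in probability. Also $b_{n+1}/b_n\to1$, because $S_{n+1}/b_n$
converges to $N(0,1)$. For large $t$, let $n$ be the largest index with
$b_n\le t$. Then $t^{-2}\sum_{k\le n}\eps_k^2\to1$ in probability, and
\eqref{eq:laplace} gives $n\kappa(xt)\to x^{-2}$ for all $x>0$. Thus
$t^2\kappa(t)$ is slowly varying.

Conversely, suppose that it is. By asymptotic inversion
\cite[Theorem 1.5.12]{bgt}, sequences $b_n\to\infty$ with
$n\kappa(b_n)\to1$ exist, and are regularly varying with index $1/2$.
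They satisfy (i)--(iii) of Theorem \ref{thm:clt}.

For the last claim, put $\Delta_n=E_n(f)-\pi(f)=O_\P(b_n/n)$, and write
\[
 \xi_k(f)-\xi_k(\one)E_n(f)=\eps_k+\mu(\Theta_k)-\Delta_n\xi_k(\one).
\]
We have $U_n\to1$ in probability and
$\sum_{k\le n}\mu(\Theta_k)^2=O(n)=o(b_n^2)$. Moreover,
$\sum_{k\le n}\xi_k(\one)^2=o(n^2)$ almost surely. For the noise of the
weights, this follows from Remark \ref{rem:consistency} and Theorem
\ref{thm:consistency} (iii). For their conditional means, it follows
from the convergence of $n^{-1}\sum_{k\le n}|\mu_\one(\Theta_k)|$. The
triangle inequality in $\mathbb{R}^n$ gives
$(c_wn/b_n)^2\hat v_n\to1$ in probability.
\end{proof}

\section{Proofs about moment conditions}
\label{app:moments}

\begin{proof}[Proof of Theorem \ref{thm:moments} (i)]
Replacing $P$ by the average of $P$ and its adjoint changes neither
$\cE$ nor $\varphi$. So Cheeger's inequality \cite{lawler-sokal} gives
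$C<\infty$ such that
\begin{equation}
 \|h-\pi_a(h)\|_2^2\le C\,\cE(h),\qquad h\in L^2(\pi_a).
 \label{eq:poincare}
\end{equation}
For $h\in\cH$, we have $\pi_a(q)\le2\pi_a(qh^2)+2\|h-\one\|_2^2$. By
\eqref{eq:basic},
\begin{equation}
 \kappa[q]\le\pi_a(q)\le(12+8C)\,\kappa[q]\qquad\text{for every }q .
 \label{eq:comparable}
\end{equation}
Thus $\kappa\asymp\kappa_0$, and \eqref{eq:mellin} gives the claim about
$I_p$. Applied to the weights as in Remark \ref{rem:consistency}, it
shows that $\E_{\pi_a}|\xi_1(\one)|<\infty$. Hence
\eqref{eq:first-moment} is equivalent to $\E_{\pi_a}|\eps_1|<\infty$,
and so to strong consistency.

Let $\pi_a(v)>0$. By Karamata's Tauberian theorem
\cite[Corollary 8.1.7]{bgt}, $L(t)$ is slowly varying if and only if
$t^2\kappa_0(t)$ is, and then they are asymptotically equal. It is
therefore enough to prove $\kappa\sim\kappa_0$ when either
$t^2\kappa_0(t)$ or $t^2\kappa(t)$ is slowly varying. Put
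\[
 \hat q_t(\theta):=\E\big[(1-e^{-\eps_k^2/t^2})^2\bigm|\Theta_k=\theta\big]
 \ge q_t(\theta)^2 .
\]
We claim that $\pi_a(\hat q_t)=o(\kappa_0(t))$ in both cases. In the
first, this follows from
$\pi_a(\hat q_t)=2\kappa_0(t)-\kappa_0(t/\sqrt2)$. In the second, take
$n=\lceil1/\kappa(t)\rceil$. For the stationary chain, Lemma
\ref{lem:rate} (iii) gives $t^{-4}\sum_{k\le n}\eps_k^4\to0$ in
probability, and so
\[
 \E\prod_{k=1}^n\big(1-\hat q_t(\Theta_k)\big)
 \ge\E\Big(1-t^{-4}\sum_{k=1}^n\eps_k^4\Big)^+\to1 .
\]
By Lemma \ref{lem:exp}, $n\kappa[\hat q_t]\to0$, and
\eqref{eq:comparable} proves the claim.

In the infimum defining $\kappa(t)$, we may assume
$D(h)\le\kappa_0(t)$. Then \eqref{eq:basic} and \eqref{eq:poincare} give
\[
 D(h)\ge\pi_a(q_tPh)\ge\kappa_0(t)-\|q_t\|_2\|h-\one\|_2
 \ge\kappa_0(t)-\sqrt{4C\pi_a(\hat q_t)\kappa_0(t)} .
\]
Hence $\kappa(t)\sim\kappa_0(t)$.
\end{proof}

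\begin{proof}[Proof of Theorem \ref{thm:moments} (ii)]
Choose sets $A_j$ with $p_j:=\pi_a(A_j)\in(0,1/2]$ and
$\varphi(A_j)/p_j\to0$. Because $\|\one_A-P\one_A\|_1=2\varphi(A)$,
Lemma \ref{lem:harris} (i) forces $p_j\to0$. Pass to a subsequence with
$p_j\le2^{-j-1}$ and $\varphi(A_j)\le4^{-j}p_j$. In \eqref{eq:signs},
take $\sigma^2:=\sum_{j\ge1}p_j^{-2}\one_{A_j}$, redefined as zero on
the null set where the sum diverges. Then $\pi_a(\sigma\one_{A_j})\ge1$
for all $j$, while $p_j\to0$. So $\pi_a(\sigma)=\infty$, and
\eqref{eq:first-moment} fails.

Let $t_j:=2^j/p_j$. Given $t$, let $A$ be the union of the $A_j$ with
$t_j>t$, and take $h=\one_{A^c}/\pi_a(A^c)\in\cH$. Since
$h-Kh=(1-q_t)(h-Ph)+q_th$ and $q_t\le\sigma^2/t^2$,
\[
 \kappa(t)\le4\varphi(A)+2t^{-2}\pi_a(\sigma^2\one_{A^c})
 \le4\sum_{j:\,t_j>t}4^{-j}p_j+2t^{-2}\sum_{j:\,t_j\le t}p_j^{-1}.
\]
The integral of the right side over $(0,\infty)$ is
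$6\sum_j2^{-j}<\infty$, so Theorem \ref{thm:consistency} gives strong
consistency.
\end{proof}

\section{Proofs about jump chain estimators}
\label{app:jump}

Let $T_n:=N_1+\cdots+N_n$. Then $T_n/n\to1/\bar\alpha$ almost surely,
and $\sum_{k\le n}N_k\mu(\tilde\Theta_k)=R_{T_n}$. The next lemma
changes time without a functional CLT.

\begin{lemma}
\label{lem:time}
The convergence $R_n/\sqrt n\to N(0,\sigma_a^2)$ holds if and only if
$R_{T_n}/\sqrt n\to N(0,\sigma_a^2/\bar\alpha)$.
\end{lemma}

\begin{proof}
Let $(G_k,\vartheta_k)$ be either $(R_k,\Theta_k)$, with the filtration
of $(\Theta_k)$, or $(R_{T_k},\tilde\Theta_k)$, with the filtration of
$(\tilde\Theta_k,N_k)$. In both cases, the law of
$(G_{\nu+j}-G_\nu)_{j\ge1}$ given the past at a finite stopping time
$\nu$ depends only on $\vartheta_\nu$. Let $(G_j^\theta)_{j\ge1}$ have
this law when $\vartheta_\nu=\theta$.

Suppose that $G_n/\sqrt n$ converges in distribution. By Lemma
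\ref{lem:harris} (ii), so does $G_j^\theta/\sqrt j$, for every $\theta$.
By tightness, for each $\eta>0$ and $\theta$,
\[
 \omega_\delta(\theta):=\sup_{j\ge1}
 \P\big(|G_j^\theta|>\eta\sqrt{j/(2\delta)}\big)\to0
 \qquad\text{as }\delta\to0 .
\]
Call stopping times $(\nu_n)$ \emph{regular with speed} $c>0$ if
$\nu_n/n\to c$ in probability and, for some constant $C$,
$\limsup_n\E\,\omega(\vartheta_{\nu_n})\le C\pi_a(\omega)$ for all
measurable $\omega:\T\to[0,1]$. For such times,
$0\le\lfloor(c+\delta)n\rfloor-\nu_n\le2\delta n$ with probability
tending to one. Conditioning at $\nu_n$ gives
\[
 \limsup_n\P\big(|G_{\lfloor(c+\delta)n\rfloor}-G_{\nu_n}|>\eta\sqrt n\big)
 \le C\pi_a(\omega_\delta),
\]
and the right side vanishes as $\delta\to0$. By \eqref{eq:domination},
applied to either chain, the deterministic times $\lfloor cn\rfloor$ are
regular. The triangle inequality now shows that
\begin{equation}
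 G_{\nu_n}-G_{\lfloor cn\rfloor}=o_\P(\sqrt n)
 \label{eq:anscombe}
\end{equation}
for every regular sequence with speed $c$.

For the forward implication, use the first case with $\nu_n=T_n+1$. Here
$\vartheta_{\nu_n}=\tilde\Theta_{n+1}$, so these times are regular with
speed $1/\bar\alpha$. The difference
$R_{T_n+1}-R_{T_n}=\mu(\tilde\Theta_{n+1})$ is tight, and
\eqref{eq:anscombe} gives the claim.

For the converse, use the second case with $\nu_n=\min\{k:T_k\ge n\}$.
Here $\vartheta_{\nu_n}=\Theta_n$, so these times are regular with speed
$\bar\alpha$. The difference $G_{\nu_n}-R_n=(T_{\nu_n}-n)\mu(\Theta_n)$
is tight by \eqref{eq:domination}, because
$\P(T_{\nu_n}-n\ge j)=\E(1-\alpha(\Theta_n))^j$. Again
\eqref{eq:anscombe} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Apply Corollary \ref{cor:root-n} to the chain $(\tilde\Theta_k,N_k)$ and
the corrections $N_k\xi_k$. The stationary mean of the weights is
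$c_w/\bar\alpha$, the stationary variance of the noise is
$\pi_a(\alpha\tilde v)/\bar\alpha$, and the noiseless sum is $R_{T_n}$.
Lemma \ref{lem:time} converts the condition on $R_{T_n}$ into
\eqref{eq:marginal-clt}, and gives the stated variance.
\end{proof}

\end{document}
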